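# A short proof of generalization in portfolio-based algorithm selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio-based algorithm selector keeps $\kappa$ parameter settings and picks one of them for each problem instance. Balcan, Sandholm, and Vitercik showed that learning the portfolio and the selector together has pseudo-dimension $\tilde O(\bar d+\kappa\log t)$. Here $\bar d$ is the Natarajan dimension of the selection rules, and on each instance, performance is a step function of the parameter with at most $t$ pieces. We give a short proof of this theorem from the definitions alone. One elementary counting bound is applied twice, and the enumeration of portfolios is replaced by the fact that two nondecreasing functions cannot move in opposite directions. The proof yields the stronger, explicit bound $5(\bar d\log_2\kappa+\kappa\log_2 t)$, which we show is optimal up to a constant factor.

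## 1 Introduction

A solver with a tunable parameter seldom has one setting that suits all of its inputs. A common remedy is to keep a short list of settings, called a *portfolio*, along with an *algorithm selector* that picks a setting from the list for each input. When both are fitted to sample instances, one needs to know how many samples make the observed performance trustworthy.

Balcan, Sandholm, and Vitercik [1] answered this question for algorithms whose performance on each instance is a step function of a real parameter. Their main result [1, Theorem 3.4] bounds the relevant pseudo-dimension by $\tilde O(\bar d+\kappa\log t)$, where $\kappa$ is the portfolio size, $t$ is the number of pieces, and $\bar d$ is the Natarajan dimension of the selection rules. With the logarithms written out, their proof gives

$$O\big((\kappa+\bar d)\log(\kappa+\bar d)+\kappa\log t\big). \tag{1}$$

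That proof overlays the step functions of $N$ instances to cut the line into at most $Nt$ intervals. It splits the selectors according to the tuple of intervals their portfolio occupies, and within each group it relates performance vectors to selection rules through an auxiliary interval-valued selector. It then invokes Natarajan's lemma and solves the implicit inequality $2^N\le\kappa(Nt)^\kappa N^{\bar d}\kappa^{2\bar d}$ for $N$.

Our proof rests on the observation that the two terms of the bound are the same kind of quantity. For each instance, record *which portfolio member* is chosen and *which piece* of that instance's own step function the chosen parameter lies in. The first record has $\kappa$ labels and Natarajan dimension at most $\bar d$. Once it is fixed, the second record has $t$ labels and Natarajan dimension at most $\kappa$, by monotonicity. Each record contributes its dimension times the logarithm of its number of labels, and we obtain

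$$5\,(\bar d\log_2\kappa+\kappa\log_2 t).$$

There is no overlay of intervals, no enumeration of portfolios, and no implicit inequality to solve. The one tool we keep is a weak form of Natarajan's lemma, which we prove in a few lines. Our bound implies (1) and improves its $\bar d\log(\kappa+\bar d)+\kappa\log(\kappa+\bar d)$ terms to $\bar d\log\kappa$. A matching example shows that both remaining logarithms are necessary.

**Additional related research.** We know of no earlier proof of the theorem other than that of [1], but several of our ingredients have precedents. The recursion in Lemma 3.5 is the classical one behind the multi-class Sauer lemma of Natarajan [8] and Haussler and Long [6]. The lemma follows from their sharper estimates, and we claim no novelty for it. Ben-David, Cesa-Bianchi, Haussler, and Long [2] used such estimates to compare multi-class dimensions up to a factor logarithmic in the number of labels, which is essentially the case of a fixed portfolio.

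At the other extreme, Gupta and Roughgarden [5, Proposition 3.12 of the arXiv version] treat a fixed partition of the instances into $\kappa$ groups, with one algorithm per group. They show that this multiplies the pseudo-dimension by at most $\kappa$. Our bound on the dimension of the second record is a multi-class analogue of their observation. Grouping predictors by the choices they make on a sample also appears in the analysis of mixtures of experts by Zhao, Wang, and Wang [9]. In a different direction, Cheng, Khalife, Fiedorowicz, and Basu [3] study selectors computed by neural networks. Part of our lower bound adapts a class that Daniely, Sabato, Ben-David, and Shalev-Shwartz [4] use to separate the Natarajan and graph dimensions.

## 2 Problem formulation and road map

**Notation.** We follow the notation of [1]. Logarithms are base 2, and $[k]=\{1,\dots,k\}$. Let $\mathcal Z$ be the set of problem instances. The number $u_\rho(z)\in[0,H]$ is the performance of the parameter $\rho\in\mathbb R$ on the instance $z$, and $\mathcal U=\{u_\rho:\rho\in\mathbb R\}$. The *dual function* of $z$ is $u_z^*(\rho)=u_\rho(z)$. It is *piecewise constant with at most $t$ pieces* if $\mathbb R$ can be partitioned into at most $t$ intervals, possibly single points, on each of which it is constant.

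**Problem formulation.** Let $\mathcal F$ be a class of selectors $f:\mathcal Z\to\mathbb R$, each taking at most $\kappa$ values. These values form the portfolio of $f$, and different selectors may have different portfolios. The object of study is the class

$$\mathcal U_{\mathcal F}=\{z\mapsto u_{f(z)}(z): f\in\mathcal F\}.$$

**Road map.** Section 3 contains the complete proof of the main theorem and states the matching lower bound. Section 4 extends the argument beyond a single real parameter, and Section 5 derives the guarantee for a learned portfolio and selector.

## 3 Sample complexity bounds

We begin with the three definitions needed to state the theorem.

**Definition 3.1 (Multi-class projection [1]).** For $f\in\mathcal F$, define $\bar f:\mathcal Z\to[\kappa]$ by setting $\bar f(z)=j$ when $f(z)$ is the $j$th smallest value that $f$ takes. Write $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$.

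**Definition 3.2 (Natarajan dimension).** A class $W$ of $[k]$-valued functions *multi-class shatters* a finite set $I$ if its restriction to $I$ contains a product $\prod_{i\in I}\{a_i,b_i\}$ with $a_i<b_i$ for all $i$. The supremum of the sizes of such sets is $\operatorname{Ndim}(W)$, and we set $\operatorname{Ndim}(\emptyset)=0$. Vectors in $[k]^N$ are regarded as functions on $[N]$.

**Definition 3.3 (Pseudo-dimension).** A class of real-valued functions *shatters* $z_1,\dots,z_N$ if there are witnesses $w_1,\dots,w_N\in\mathbb R$ such that $(\mathbf 1\{h(z_i)>w_i\})_{i\in[N]}$ takes all $2^N$ values as $h$ ranges over the class. The supremum of such $N$ is the pseudo-dimension, written $\operatorname{Pdim}$.

**Theorem 3.4.** *If every dual function is piecewise constant with at most $t$ pieces and $\operatorname{Ndim}(\bar{\mathcal F})\le\bar d$, then*

$$\operatorname{Pdim}(\mathcal U_{\mathcal F})\le 5\,(\bar d\log\kappa+\kappa\log t).$$

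To rule out shattering, we do not need a count that is polynomial in $N$. Any exponential rate below 2 suffices, and it leaves a linear inequality after taking logarithms. We therefore count in the following form.

**Lemma 3.5.** *If $W\subseteq[k]^N$ and $\operatorname{Ndim}(W)\le d$, then $|W|\le(9/8)^N k^{3d}$.*

*Proof.* We induct on $N$. If $N=0$ or $d=0$, then $|W|\le1$, since two distinct vectors multi-class shatter a coordinate where they differ. Otherwise, let $W_a=\{v\in[k]^{N-1}:(v,a)\in W\}$. Because $m\le1+\binom m2$ for every integer $m\ge1$,

$$|W|=\sum_a|W_a|\le\Big|\bigcup_aW_a\Big|+\sum_{a<b}|W_a\cap W_b|.$$

The union has dimension at most $d$. Each intersection has dimension at most $d-1$, because if it multi-class shatters $I$, then $W$ multi-class shatters $I\cup\{N\}$. There are $\binom k2\le k^3/8$ intersections, as $k(k-2)^2\ge0$. Hence

$$|W|\le(9/8)^{N-1}\Big(k^{3d}+\frac{k^3}{8}\,k^{3(d-1)}\Big)=(9/8)^Nk^{3d}.\qquad\square$$

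*Proof of Theorem 3.4.* Let $\mathcal U_{\mathcal F}$ shatter $z_1,\dots,z_N$. Number the pieces of $u^*_{z_i}$ from left to right, and let $p_i(\rho)\in[t]$ be the number of the piece containing $\rho$. Each function $p_i$ is nondecreasing. Give each selector the two records

$$x(f)=\big(\bar f(z_i)\big)_{i\in[N]}\in[\kappa]^N,\qquad y(f)=\big(p_i(f(z_i))\big)_{i\in[N]}\in[t]^N.$$

Let $X=\{x(f):f\in\mathcal F\}$, and for $x\in X$ let $Y_x=\{y(f):f\in\mathcal F,\ x(f)=x\}$. By hypothesis, $\operatorname{Ndim}(X)\le\bar d$.

We claim that $\operatorname{Ndim}(Y_x)\le\kappa$. Among any $\kappa+1$ coordinates there are two, $i\neq j$, with $x_i=x_j$. A selector with $x(f)=x$ gives $z_i$ and $z_j$ the same parameter, so every $y\in Y_x$ satisfies $(y_i,y_j)=(p_i(\rho),p_j(\rho))$ for some $\rho$. By monotonicity, any two such pairs are comparable coordinatewise. Multi-class shattering would require the incomparable pairs $(a_i,b_j)$ and $(b_i,a_j)$, so the claim holds.

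The record $y(f)$ determines the performance of $f$ on all $N$ instances, so it takes at least $2^N$ values. Applying Lemma 3.5 to $X$ and to each $Y_x$ gives

$$2^N\le\sum_{x\in X}|Y_x|\le(9/8)^N\kappa^{3\bar d}\cdot(9/8)^Nt^{3\kappa}.$$

Since $(9/8)^5<2$, taking logarithms yields $N\le\frac25N+3(\bar d\log\kappa+\kappa\log t)$, which is the stated bound. $\square$

Pseudo-dimension controls generalization through the following standard result [7]. Consider a class of $[0,H]$-valued functions of pseudo-dimension $D$ that meets the usual measurability conditions, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$ over $N$ independent draws from a distribution, every function in the class has a sample average within $O\big(H\sqrt{(D+\log(1/\delta))/N}\big)$ of its mean.

Thus, for any distribution $\mathcal D$ on $\mathcal Z$, with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^N$, all $f\in\mathcal F$ satisfy

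$$\Big|\frac1N\sum_{z\in\mathcal S}u_{f(z)}(z)-\mathbb E_{z\sim\mathcal D}\big[u_{f(z)}(z)\big]\Big|=O(\gamma),\qquad \gamma=H\sqrt{\frac{\bar d\log\kappa+\kappa\log t+\log(1/\delta)}{N}}. \tag{2}$$

The next theorem shows that the crude count in Lemma 3.5 costs only a constant. Theorem 3.4 is tight within a factor of 10, and within a factor of 5 when $\kappa$ and $t$ are powers of two. The full proof appears in Appendix A.

**Theorem 3.6.** *For all integers $\kappa,t\ge2$ and $\bar d\ge0$, there are classes $\mathcal U$ and $\mathcal F$ such that:*

1. *every selector takes at most $\kappa$ values;*
2. *every dual function is piecewise constant with at most $t$ pieces;*
3. *$\operatorname{Ndim}(\bar{\mathcal F})\le\bar d$; and*
4. *$\operatorname{Pdim}(\mathcal U_{\mathcal F})=\bar d\lfloor\log\kappa\rfloor+\kappa\lfloor\log t\rfloor$.*

*Proof sketch.* Each of the $\kappa$ portfolio members is placed in one of $t$ positions, which stores $\lfloor\log t\rfloor$ bits. Each of $\bar d$ groups of instances is assigned one of the $\kappa$ members, which stores $\lfloor\log\kappa\rfloor$ bits. For every stored bit, there is an instance whose performance equals that bit. $\square$

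The case $t=2$ recovers the $\Omega(\kappa+\bar d)$ lower bound of [1, Theorem 3.5].

## 4 Application of theory to general parameter spaces

The order of the real line mattered only in the claim about $Y_x$. Replacing that step with the observation of Gupta and Roughgarden [5] gives a bound for any parameter space.

**Theorem 4.1.** *Let the parameters range over an arbitrary set, and let $\mathcal G$ be a class of maps $\mathcal Z\to[\kappa]$ with $\operatorname{Ndim}(\mathcal G)\le d$. If every $f\in\mathcal F$ can be written as $f(z)=\rho_{g(z)}$ for some $g\in\mathcal G$ and parameters $\rho_1,\dots,\rho_\kappa$, then*

$$\operatorname{Pdim}(\mathcal U_{\mathcal F})\le5\big(d\log\kappa+\kappa\operatorname{Pdim}(\mathcal U)\big).$$

*Proof.* Fix one such representation of each $f$, and let $z_1,\dots,z_N$ be shattered with witnesses $w_1,\dots,w_N$. Define $X$ and $Y_x$ as before, using the records $x(f)=(g(z_i))_i$ and $y(f)=(\mathbf 1\{u_{f(z_i)}(z_i)>w_i\})_i$.

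Suppose $Y_x$ multi-class shatters $I$. For each $j\in[\kappa]$, the instances $z_i$ with $i\in I$ and $x_i=j$ always share a parameter, so they are shattered by $\mathcal U$. Thus $|I|\le\kappa\operatorname{Pdim}(\mathcal U)$. Lemma 3.5 gives $2^N\le(9/8)^{2N}\kappa^{3d}\,2^{3\kappa\operatorname{Pdim}(\mathcal U)}$, and we take logarithms as before. $\square$

## 5 Learning procedure with guarantees

We return to the setting of Theorem 3.4 and recover the end-to-end guarantee of [1, Theorem 5.2]. Let $\alpha\in(0,1]$ and $\beta,\epsilon\ge0$. Consider a procedure that, given a training set $\mathcal S$, returns a selector $\hat f\in\mathcal F$ with

$$\frac1N\sum_{z\in\mathcal S}u_{\hat f(z)}(z)\ge\alpha\max_{|\mathcal P|\le\kappa}\frac1N\sum_{z\in\mathcal S}\max_{\rho\in\mathcal P}u_\rho(z)-\beta-\epsilon. \tag{3}$$

The two conditions that define an $(\alpha,\beta,\epsilon)$-optimal portfolio and selector in [1] together imply (3).

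**Corollary 5.1.** *With $\gamma$ as in (2), with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^N$,*

$$\mathbb E_{z\sim\mathcal D}\big[u_{\hat f(z)}(z)\big]\ge\alpha\sup_{|\mathcal P|\le\kappa}\mathbb E_{z\sim\mathcal D}\Big[\max_{\rho\in\mathcal P}u_\rho(z)\Big]-\beta-\epsilon-O(\gamma).$$

*Proof.* Before drawing $\mathcal S$, fix a portfolio $\mathcal P^*$ that comes within $\gamma$ of the supremum. By Hoeffding's inequality, with probability at least $1-\delta/2$, the sample average of $\max_{\rho\in\mathcal P^*}u_\rho(z)$ is within $O(\gamma)$ of its mean. Use $\mathcal P^*$ to bound the right side of (3) from below, and apply (2) with $\delta/2$ to the left side. $\square$

## 6 Conclusions

We proved the generalization theorem for portfolio-based algorithm selection by describing each selector with two multi-class records and applying one elementary count to both. The only fact about step functions that the proof needs is that piece numbers never decrease as the parameter grows. Together with the lower bound, this determines the worst-case pseudo-dimension to be $\Theta(\bar d\log\kappa+\kappa\log t)$ for all $\kappa,t\ge2$. A remaining question is whether the factor $\log\kappa$ is needed for particular selector families used in practice, such as linear performance models.

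## A Proof of Theorem 3.6

Write $\operatorname{bit}_i(c)$ for the $i$th least significant binary digit of an integer $c\ge0$.

**Instances.** The set $\mathcal Z$ consists of two kinds of instances.

- For $0\le j<\kappa$ and $1\le i\le\lfloor\log t\rfloor$, there is an instance $z_{j,i}$. Its dual function is right-continuous with breakpoints $jt+1,\dots,jt+t-1$. For $c\in\{0,\dots,t-1\}$, it equals $\operatorname{bit}_i(c)$ on the piece containing $jt+c$.
- For $1\le r\le\bar d$ and $1\le i\le\lfloor\log\kappa\rfloor$, there is an instance $z'_{r,i}$. Its dual function is $\mathbf 1\{\rho\ge t\}$.

All of these dual functions have at most $t$ pieces, which gives property 2.

**Selectors.** There is one selector $f$ for each choice of $c_0,\dots,c_{\kappa-1}\in\{0,\dots,t-1\}$ and $e_1,\dots,e_{\bar d}\in\{0,\dots,\kappa-1\}$. Setting $\rho_j=jt+c_j$, we define

$$f(z_{j,i})=\rho_j,\qquad f(z'_{r,i})=\begin{cases}\rho_{e_r}&\text{if }\operatorname{bit}_i(e_r)=1,\\ \rho_0&\text{otherwise.}\end{cases}$$

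The second rule is the one adapted from [4]. The values of $f$ are exactly $\rho_0<\dots<\rho_{\kappa-1}$, which gives property 1.

**Natarajan dimension.** We have $\bar f(z_{j,i})=j+1$ for every $f$, so no multi-class shattered set contains an instance $z_{j,i}$. We also have $\bar f(z'_{r,i})=1+e_r\operatorname{bit}_i(e_r)$.

Suppose a multi-class shattered set contained $z'_{r,i}$ and $z'_{r,i'}$ with $i\ne i'$. One of the two labels prescribed for $z'_{r,i}$ exceeds 1. That label determines $e_r$, and hence the label of $z'_{r,i'}$, which contradicts shattering. So the set has at most one instance for each $r$, which gives property 3.

**Pseudo-dimension.** The performance of $f$ on $z_{j,i}$ is $\operatorname{bit}_i(c_j)$. Since $\rho_0<t\le\rho_1$, its performance on $z'_{r,i}$ is $\operatorname{bit}_i(e_r)$. All of these bits can be chosen independently, so $\mathcal U_{\mathcal F}$ shatters the whole of $\mathcal Z$ with every witness equal to $1/2$. Finally, $|\mathcal Z|=\bar d\lfloor\log\kappa\rfloor+\kappa\lfloor\log t\rfloor$, which gives property 4. $\square$
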